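# Tight Bounds for Conflict-Graph Link Scheduling With Heterogeneous Fixed Powers Under Physical Interference in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much throughput is lost when physical (SINR) interference among links with arbitrary fixed powers is replaced by a conflict graph. Links lie in the plane, the path-loss exponent is $\kappa>2$, and every link has a constant margin over noise. Call a graph safe if its independent sets are feasible. For networks with link diversity at most $g$ and power diversity at most $k$, where $1\le g\le k$, we prove that the best safe graph loses a worst-case factor of
$$\Theta\big(g^{1-\nu}k^{\nu}\big),\qquad \nu=\log_\kappa 2 .$$
For equal-length links with power ratio $\rho$, this is $\Theta((\log\rho)^{\nu})$, which is $\Theta(\sqrt{\log\rho})$ at $\kappa=4$. The lower bound holds for every safe graph, even one tailored to the network. It also holds for the product of the two partition factors in schemes that first use a distance-threshold graph and then refine its independent sets, provided that identical links conflict only within a constant multiple of their length. These lower bounds concern graph representations and are not computational hardness results.

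## I. Introduction

A wireless network attains its full capacity region if it activates a maximum weighted independent set of links (MWISL) in every slot, with queue lengths as weights [2]. Under physical interference this is a difficult task, because success at a receiver depends on the sum of all other signals. A common remedy is to build a conflict graph on the links and schedule in the graph.

Zhou, Li, Liu, Li and Xu [1] apply this remedy to arbitrary fixed powers. They map links to disks, select disjoint disks, and refine the selection into a feasible set. Their approximation bound is $O(g(E)\log\rho)$. Here the *link diversity* $g(E)$ is the logarithm of the ratio of the longest to the shortest link, and the *power diversity* $\log\rho$ is the logarithm of the ratio of the largest to the smallest power. They ask whether the dependence on these parameters can be removed.

Halldórsson and Tonoyan have since studied the role of link diversity. Their graphs lose a factor $O(\log^* g(E))$ with power control [3], and $O(\log g(E))$ for suitable length-dependent powers [4]. For uniform power they show that pairwise distance rules lose $\Omega(g(E)/\log g(E))$ [5]. These results do not cover powers that vary independently of length, and we know of no earlier lower bound for conflict graphs in terms of power diversity.

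We show that power diversity has an unavoidable cost, and that this cost is a fractional power of $\log\rho$. To see where the exponent comes from, consider unit-length links. One sender that is $q$ times stronger than a link disturbs it up to distance about $q^{1/\kappa}$. A densely packed crowd of such senders disturbs it up to distance about $q^{1/(\kappa-2)}$. A safe graph must guard against the crowd. Two small groups of links can therefore be jointly feasible and yet completely adjacent. This happens when, on a logarithmic scale, their powers occupy the lowest and the highest $1/\kappa$ fraction of the range. Repeating the split inside each group produces a Cantor set of dimension $\nu=\log_\kappa2$.

Our results, all for the planar model of Section II and for $1\le g\le k$, are these.

1. We construct networks with $g(E)\le g$ and $\log\rho\le k$ on which every safe graph loses $\Omega(g^{1-\nu}k^\nu)$. The graph need not be geometric or efficiently computable (Theorem 1).
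2. We prove the same bound for the product of the partition factors in a select-and-refine scheme. Here the graph is a distance-threshold graph in which identical links conflict only within a constant multiple of their length, as in [1] (Theorem 2).
3. For every network with $g(E)\le g$ and $\log\rho\le k$, we give an explicit safe graph that loses $O(g^{1-\nu}k^\nu)$ (Theorem 3).

Thus safe graphs improve the bound $gk$ of [1] to $g^{1-\nu}k^\nu$ and no further. For $\kappa=3,4,5$ the exponent $\nu$ is about $0.63$, $0.5$ and $0.43$.

Section II fixes the model. Section III builds a network that exploits link diversity, and Section IV amplifies it with power diversity. Section V gives the matching graph. Sections VI and VII discuss earlier work and open problems.

## II. Models and Preliminaries

### A. Network model

We use the model of [1]. Each link $i$ of a finite set $E$ has a sender $s_i$ and a receiver $t_i$ in the Euclidean plane, and a fixed power $p_i$. The path gain at distance $d$ is $\min\{\eta d^{-\kappa},1\}$, with $\kappa>2$. We choose the unit of length so that $\eta=1$, and write $\bar d=\max\{d,1\}$. We call $\ell_i=\bar d(s_i,t_i)$ the length of $i$. Using $\bar d$ here can only decrease the link diversity. Logarithms are to base 2 unless indicated.

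The relative interference [6] of $j$ on $i$, and the *load* of a set $S$, are
$$r_j(i)=\frac{p_j}{p_i}\left(\frac{\ell_i}{\bar d(s_j,t_i)}\right)^{\kappa},\qquad r(S)=\max_{i\in S}\sum_{j\in S\setminus\{i\}}r_j(i).$$
Translating $S$, or multiplying all its powers by one factor, does not change its load.

Let $\xi$ be the noise and $\sigma>0$ the SINR threshold. A set $S$ is *feasible* if its links share no node and each $i\in S$ satisfies
$$\sum_{j\in S\setminus\{i\}}r_j(i)+\xi\ell_i^\kappa/p_i\le1/\sigma .$$
As in [1, Definition 1], we assume a constant margin over noise: $p_i/\ell_i^\kappa\ge(1+\varepsilon)\sigma\xi$ for a fixed $\varepsilon>0$. Put $\Gamma=\max\{2,1/\sigma,\sigma(1+\varepsilon)/\varepsilon\}$. For node-disjoint sets,
$$r(S)\le1/\Gamma\ \Longrightarrow\ S\text{ is feasible}\ \Longrightarrow\ r(S)\le\Gamma. \tag{1}$$
Every set that we prove feasible will be node-disjoint by construction.

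We need the standard packing bound (cf. [1, Lemma 1]). If the points of $X$ are at least $D$ apart and at least $D/2$ from a point $z$, then
$$\sum_{x\in X}d(x,z)^{-\kappa}\le C_0D^{-\kappa}. \tag{2}$$
This holds because $O(4^m)$ of the points lie within $2^mD$ of $z$, and $\kappa>2$.

### B. Problem definition

Let $G$ be a graph on $E$, chosen before the weights are known. From now on, "independent" refers to $G$. Write $\chi_f(S)$ for the fractional chromatic number of $G[S]$. It equals the maximum, over nonnegative weights, of the weight of $S$ divided by the weight of its heaviest independent subset. We use the following standard facts.

- It is monotone in $S$ and at most the chromatic number.
- If independent subsets of $S$ have size at most $x$, then $\chi_f(S)\ge|S|/x$.
- If every link of $S$ is adjacent to every link of $S'$, then $\chi_f(S\cup S')=\chi_f(S)+\chi_f(S')$.

**Definition 1.** $G$ is *safe* if every independent set is feasible. Its *loss* is the maximum of $\chi_f(S)$ over feasible sets $S$.

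The loss is exactly the worst ratio, over all weights, between the heaviest feasible set and the heaviest independent set. It also limits throughput. All links of a feasible set $S$ can be served at rate 1, but a policy that activates only independent sets cannot serve them all at a rate above $1/\chi_f(S)$.

Call $G$ *weakly safe* if every independent set has load at most $\Gamma$. By (1), safe graphs are weakly safe.

The disk graph of [1] is not safe in general, which is why a refinement step follows it. The next definition covers such graphs.

**Definition 2.** The *type* of link $i$ is $(\ell_i,p_i)$. We call $G$ an *$\alpha$-distance graph* if two links are adjacent exactly when their senders are within a threshold in $[0,\infty]$ that depends only on their types, and the threshold for two links of the same type $(\ell,p)$ is at most $\alpha\ell$.

The disks of [1] give such a graph with constant $\alpha$. Scheduling length groups separately corresponds to infinite thresholds between the groups.

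All constants below depend only on $\kappa,\sigma,\varepsilon$ and, for statements about distance graphs, on $\alpha$. We fix a constant $A>\max\{2,\alpha\}$ such that
$$(2C_0+2\cdot4^\kappa)A^{-\kappa}\le\frac1{2\Gamma},\qquad 9\cdot2^\kappa\sum_{m\ge0}(2^mA)^{-(\kappa-2)/4}\le\frac1{2\Gamma}. \tag{3}$$

## III. Properties of Layered Networks

A *layer* is a nonempty set of links of one type $(\ell,p)$ whose senders are at least $A\ell$ apart. By (2) and (3), its load is at most $1/(2\Gamma)$. A *layered network* is a link set partitioned into layers. The *mass* of a subset $S$ is
$$\mu(S)=\sum_{\text{layers }L}\frac{|S\cap L|}{|L|}.$$

A *skeleton* of a layered network is a separate link set that contains, for each layer, one link of that layer's type. We require the senders of any two skeleton links to be at most as far apart as the closest pair of senders from the two corresponding layers.

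Our basic network $H_n$ is a tree of nested squares. Put $C_1=\Gamma(2A)^\kappa$. Choose an integer $b$ with $N=b^2\ge4C_1\ge16$, and put $B=4b$.

There is one square of depth $0$. A square of depth $a\in\{0,\dots,n-1\}$ has side $\Delta_a=AB^{n-1-a}$ and carries one link of length $\Delta_a/A$ and power $2^{n-1-a}$. The sender is at the lower left corner and the receiver is on the bottom side. If $a<n-1$, we cut the upper right quarter of the square into $b\times b$ equal squares. The lower left quarters of these are its $N$ children.

By induction, distinct squares of depth $a$ are at least $\Delta_a$ apart, so the links of each depth form a layer. Also, both nodes of a depth-$a$ link are at least $\Delta_a/2$ from every node of every deeper link.

Let $L_u(v)$ be the set of $N^u$ links lying $u$ levels below square $v$. If $y\in L_u(v)$ and $x\in L_w(v)$ with $w>u$, then $d(s_x,t_y)\le2AB^u\ell_y$. Hence $r_x(y)\ge2^{-w}(2AB^u)^{-\kappa}$, and for $X\subseteq L_w(v)$,
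$$r(X\cup\{y\})\le\Gamma\ \Longrightarrow\ |X|\le C_12^wB^{\kappa u}. \tag{4}$$

**Lemma 1.** *Every subset of $H_n$ with load at most $\Gamma$ has mass at most 2. Moreover, $H_n$ has a skeleton of diameter at most $\Delta_0$ and load at most $1/(2\Gamma)$.*

*Proof.* Let $r(S)\le\Gamma$, and let $y\in S$ have depth $a$ and no proper ancestor in $S$. By (4) with $u=0$, the link $y$ and its descendants in $S$ have mass at most
$$N^{-a}\Big(1+\sum_{w\ge1}C_1(2/N)^w\Big)\le2N^{-a}.$$
The subtrees of these links $y$ are disjoint, so their values $N^{-a}$ sum to at most 1. Thus $\mu(S)\le2$.

For the skeleton, give the link for depth $a$ the sender $(0,\Delta_a/2)$ and the receiver $(\Delta_a/A,\Delta_a/2)$. For $e<a$, the vertical distance between the two links lies in $[\Delta_e/4,\Delta_e/2]$. The upper bound gives the skeleton property. The lower bound shows that the load is at most
$$(4/A)^\kappa\sum_{u\ge1}\big((2/B^\kappa)^u+2^{-u}\big)\le2(4/A)^\kappa\le\frac1{2\Gamma}.$$
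All nodes lie in $[0,\Delta_0/2]^2$, which bounds the diameter. ∎

**Lemma 2.** *There is a constant $K\ge1$ such that, for every weakly safe graph on $H_n$, some $S\subseteq H_n$ has $r(S)\le1/(2\Gamma)$ and $\chi_f(S)\ge n/(2K)$.*

The proof is in the Appendix. The equal-length lower bound needs only $H_1$, which is a single link, and there the lemma is immediate.

## IV. Lower Bounds With Fixed Transmission Power

### A. The Cantor construction

Fix $n$, and let $Q=2^{Cn}$ for a large constant $C$. Then $H_n$ has at most $Q$ links, lies in $[0,Q]^2$, has powers in $[1,Q]$, and has lengths in $[1,Q/A]$. Put
$$M_\tau=Q^{2^{\tau+1}},\qquad C_\kappa=1+\frac{2(\kappa+6)}{\kappa-2}.$$
Since $M_\tau\ge Q^{\tau+2}$, we can choose $C$ so that for all $n\ge1$ and $\tau\ge0$,
$$M_\tau\ge\max\{Q^2,\ 5Q,\ 36^{\tau+1},\ 2^{\tau+2}\Gamma,\ 2^\kappa\Gamma,\ 2^\tau n,\ 2C_\kappa\kappa^{\tau+1}\}. \tag{5}$$

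We define layered networks $E_\tau\subseteq[0,D_\tau]^2$, starting from $E_0=H_n$ and $D_0=Q$. In the step from $\tau$ to $\tau+1$, abbreviate $M=M_\tau$ and set
$$m_\tau=\lceil D_\tau^{\kappa-1}M^{\kappa+5}\rceil,\qquad D=D_{\tau+1}=6m_\tau D_\tau,\qquad \lambda=(D/D_\tau)^\kappa M^{-\kappa-2}\ge1 .$$
The network $E_{\tau+1}$ has two halves.

- The *low half* consists of the translates of $E_\tau$ by $(2aD_\tau,2a'D_\tau)$, for integers $0\le a,a'<m_\tau$. It lies in $[0,D/3]^2$.
- The *high half* is the low half translated by $(2D/3,0)$, with all powers multiplied by $\lambda$.

Distinct copies of $E_\tau$ are at least $D_\tau\ge Q$ apart. Within each half, the copies of one layer of $E_\tau$ therefore form a layer, and these are the layers of $E_{\tau+1}$. So $E_\tau$ has $2^\tau n$ layers. The mass of a subset of one half is the average of its masses in the individual copies.

**Lemma 3.** *The construction has the following properties.*

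1. *The powers in $E_\tau$ lie in $[1,D_\tau^\kappa]$, and $\log_QD_\tau\le C_\kappa\kappa^\tau$.*
2. *Among links whose types occur in $E_{\tau+1}$, at most $M$ senders, each at least $D/5$ from a receiver, cause total relative interference at most $2^{-\tau-2}/\Gamma$ there.*
3. *Let $y$ be in the low half and $X$ a subset of a layer $L$ of the high half. If $r(X\cup\{y\})\le\Gamma$, then $|X|\le|L|/M^7$. Also, $|L|\le Q^M$.*

*Proof.* By induction, the powers in $E_{\tau+1}$ are at most $\lambda D_\tau^\kappa=D^\kappa M^{-\kappa-2}$. Since $D\le12D_\tau^\kappa M^{\kappa+5}\le D_\tau^\kappa M^{\kappa+6}$,
$$\log_QD_{\tau+1}\le\kappa\log_QD_\tau+(\kappa+6)2^{\tau+1}.$$
Dividing by $\kappa^{\tau+1}$ and summing the geometric series proves 1).

Each sender in 2) contributes at most $D^\kappa M^{-\kappa-2}(5Q/D)^\kappa\le M^{-2}$. The total is at most $1/M\le2^{-\tau-2}/\Gamma$.

The layer $L$ consists of $(D/Q)^236^{-\tau-1}$ copies of a layer of $H_n$. By 1) and (5),
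$$D_\tau^{2\kappa}M^{2\kappa+8}\le D^2/M^2\le|L|\le D^2\le Q^M .$$
Each $x\in L$ satisfies
$$r_x(y)\ge\lambda D_\tau^{-\kappa}(2D)^{-\kappa}=2^{-\kappa}D_\tau^{-2\kappa}M^{-\kappa-2}.$$
Hence $|X|\le D_\tau^{2\kappa}M^{\kappa+3}\le|L|/M^7$. ∎

### B. Arbitrary safe graphs

We want a set with large $\chi_f$ in each half, such that the two sets are completely adjacent. A graph may omit many edges between the halves, but only by making a layer hard to color. In that case the layer itself supplies the set we need. The following definition handles both outcomes.

Put $\operatorname{val}(S)=2K\chi_f(S)/n$. Call $S$ a *$\tau$-witness* if
$$\operatorname{val}(S)\ge2^\tau,\qquad |S|\le Q^{\operatorname{val}(S)},\qquad r(S)\le(1-2^{-\tau-1})/\Gamma .$$

**Lemma 4.** *For every weakly safe graph on $E_\tau$ and every $Z\subseteq E_\tau$ with $\mu(Z)\le1/M_\tau$, the set $E_\tau\setminus Z$ contains a $\tau$-witness.*

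*Proof.* For $\tau=0$, every link has mass at least $1/Q$. So $Z$ is empty and Lemma 2 gives the witness.

Assume the statement for $\tau$. It applies to every copy of $E_\tau$ in $E_{\tau+1}$, because loads are invariant under translation and power scaling. Let $Z\subseteq E_{\tau+1}$ have mass at most $1/M_{\tau+1}=M^{-2}$, and suppose that no $(\tau+1)$-witness avoids $Z$. Then every $\tau$-witness that avoids $Z$ has value below $2^{\tau+1}$, and hence has at most $M$ links.

By averaging, $Z$ has mass at most $1/M$ in some low copy. That copy contains a $\tau$-witness $S_0$ that avoids $Z$.

Fix $y\in S_0$ and a high layer $L$. Let $W$ be the set of non-neighbors of $y$ in $L\setminus Z$. We claim that
$$|W|\le|L|/M^4. \tag{6}$$
An independent subset of $W$ stays independent when $y$ is added, so by Lemma 3 it has at most $|L|/M^7$ links. If (6) fails, then $\chi_f(W)>M^3$ and $\operatorname{val}(W)\ge M^2\ge2^{\tau+1}$. Moreover, $|W|\le Q^M\le Q^{\operatorname{val}(W)}$ and $r(W)\le1/(2\Gamma)$. So $W$ would be a $(\tau+1)$-witness avoiding $Z$. This proves (6).

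Let $Z'$ consist of the high links that lie in $Z$ or are non-adjacent to some link of $S_0$. There are at most $M$ high layers, and $|S_0|\le M$. Therefore
$$\mu(Z')\le M^{-2}+M\cdot M\cdot M^{-4}\le1/M .$$
By averaging again, some high copy contains a $\tau$-witness $S_1$ that avoids $Z'$.

Every link of $S_0$ is adjacent to every link of $S_1$. So $S=S_0\cup S_1$ satisfies $\operatorname{val}(S)=\operatorname{val}(S_0)+\operatorname{val}(S_1)\ge2^{\tau+1}$, and
$$|S|\le Q^{\operatorname{val}(S_0)}+Q^{\operatorname{val}(S_1)}\le Q^{\operatorname{val}(S)}.$$
The two parts have at most $M$ links each and are at least $D/3$ apart. By Lemma 3,
$$r(S)\le(1-2^{-\tau-1}+2^{-\tau-2})/\Gamma=(1-2^{-\tau-2})/\Gamma .$$
Thus $S$ is a $(\tau+1)$-witness that avoids $Z$, a contradiction. ∎

**Theorem 1.** *For all $1\le g\le k$ there is a planar network with $g(E)\le g$ and $\log\rho\le k$ on which every safe graph has loss $\Omega(g^{1-\nu}k^\nu)$. For $g=1$, all its links have the same length.*

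*Proof.* The link diversity of $E_\tau$ is $(n-1)\log B$. By Lemma 3, its power diversity is at most $C'n\kappa^\tau$ for a constant $C'\ge\log B$.

If $k<C'$, a single link proves the theorem. Otherwise take $n=\max\{1,\lfloor g/C'\rfloor\}$ and the largest $\tau\ge0$ with $C'n\kappa^\tau\le k$. Both diversity bounds hold. Since $n=\Theta(g)$ and $\kappa^\nu=2$,
$$2^\tau n\ge n\left(\frac{k}{\kappa C'n}\right)^\nu=\Omega(g^{1-\nu}k^\nu). \tag{7}$$
Multiply all powers by a common factor large enough to give the noise margin. For any safe graph, Lemma 4 with $Z=\emptyset$ gives a set $S$ with $\chi_f(S)\ge2^\tau n/(2K)$. This set is feasible by (1). ∎

### C. Distance graphs followed by refinement

The analysis in [1] multiplies two factors. The first, $\omega$, is the number of independent sets needed to cover a feasible set. The second, $\omega_1$, is the number of feasible sets needed to cover an independent set.

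**Theorem 2.** *Fix $\alpha$. For all $1\le g\le k$ there is a planar network with $g(E)\le g$ and $\log\rho\le k$ that has the following property. If, in some $\alpha$-distance graph, every feasible set splits into $\omega$ independent sets and every independent set splits into $\omega_1$ feasible sets, then $\omega\omega_1=\Omega(g^{1-\nu}k^\nu)$.*

*Proof.* We first extend both parts of Lemma 1 to $E_\tau$ by induction.

*Every subset of $E_\tau$ with load at most $\Gamma$ has mass at most $3-2^{-\tau}$.* For such a subset of $E_{\tau+1}$, averaging over copies bounds its mass in each half by $3-2^{-\tau}$. This suffices if it has no low link. If it has one, Lemma 3 bounds its mass in the high half by $2^\tau nM^{-7}\le2^{-\tau-1}$, and the total is at most $3-2^{-\tau-1}$.

*The network $E_\tau$ has a skeleton $T_\tau$ of diameter at most $D_\tau$ and load at most $(1-2^{-\tau-1})/\Gamma$.* Form $T_{\tau+1}$ from $T_\tau$ and a second copy, translated by $(D/4,0)$ and with powers multiplied by $\lambda$. Since $D\ge20D_\tau$, distances between the two copies lie in $[D/5,D/3]$. Each copy has $2^\tau n\le M$ links, so Lemma 3 gives the load bound. For the skeleton property, consider two senders from different layers of $E_{\tau+1}$:

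- In different halves, they are at least $D/3$ apart.
- In different copies within one half, they are at least $D_\tau\ge\operatorname{diam}T_\tau$ apart.
- In the same copy, the induction hypothesis applies.

Now choose $n$ and $\tau$ as in Theorem 1, the case $k<C'$ again being trivial. Let the network consist of $E_\tau$ and a disjointly placed $T_\tau$, with powers scaled to give the noise margin. The set $T_\tau$ is feasible, so it has an independent subset $I$ with $|I|\ge2^\tau n/\omega$.

The union of the layers corresponding to $I$ is independent. Within a layer this follows from $A>\alpha$, and between layers it follows from the skeleton property. This union has mass $|I|$, while each feasible subset has mass below 3. Hence $\omega_1\ge|I|/3$ and $\omega\omega_1\ge2^\tau n/3$. Now apply (7). ∎

The powers in $H_n$ are $p_i=\ell_i^{1/\log B}$. They are length-monotone and sub-linear, meaning that $p_i$ is non-decreasing and $p_i/\ell_i^\kappa$ is non-increasing in $\ell_i$. Taking $\tau=0$ above therefore matches the $O(g(E))$ bound stated in [1] for this class.

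**Corollary 1.** *For some length-monotone, sub-linear power assignment, there are planar networks of arbitrarily large link diversity on which every safe graph has loss $\Omega(g(E))$, and every $\alpha$-distance graph, for fixed $\alpha$, has $\omega\omega_1=\Omega(g(E))$.*

## V. A Matching Conflict Graph

We first build a graph whose loss is linear in the two diversities. We then use it only within small blocks of links, and connect the blocks through a partial order. Throughout, $\beta=(\kappa-2)/2$.

### A. The local graph

Put $x_i=p_i/\ell_i^{\kappa-\beta}$ and $d_{ij}=d(s_i,s_j)$. Two links are *non-adjacent* in the graph $G_0$ exactly when
$$d_{ij}>A\max\{\ell_i,\ell_j\}\quad\text{and}\quad\left|\log\frac{x_i}{x_j}\right|\le\frac\beta2\log\frac{d_{ij}}{\min\{\ell_i,\ell_j\}}. \tag{8}$$

**Lemma 5.** *Independent sets of $G_0$ have load at most $1/(2\Gamma)$. A feasible set $S$ with link diversity at most $g$ and power diversity at most $k$ can be properly colored in $G_0$ with $O(1+g+k)$ colors.*

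*Proof.* For non-adjacent $i,j$ we have $d(s_j,t_i)\ge d_{ij}/2$ and $x_j/x_i\le(d_{ij}/\ell_i)^{\beta/2}(d_{ij}/\ell_j)^{\beta/2}$. Since $\kappa-\beta=2+\beta$,
$$r_j(i)\le2^\kappa\frac{x_j}{x_i}\Big(\frac{\ell_i}{d_{ij}}\Big)^{\beta}\Big(\frac{\ell_j}{d_{ij}}\Big)^{2+\beta}\le2^\kappa\Big(\frac{\ell_i}{d_{ij}}\Big)^{\beta/2}\Big(\frac{\ell_j}{d_{ij}}\Big)^2 .$$
In an independent set, the disks of radius $\ell_j$ about the senders are disjoint. By comparing areas, the links with $D<d_{ij}\le2D$ satisfy $\sum\ell_j^2\le9D^2$. Summing over $D=2^mA\ell_i$ and using (3) proves the load bound.

For the coloring, we need a sparsity fact. For any point $z$ and any $\ell\ge1$, at most $C_2=1+\Gamma(8A+2)^\kappa$ links of $S$ have length in $[\ell,2\ell]$ and sender within $4A\ell$ of $z$. Indeed, the one of least power receives relative interference at least $(8A+2)^{-\kappa}$ from each of the others.

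Order $S$ by non-increasing length. If $j$ precedes $i$, put
$$\phi_j(i)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{d_{ij}}{A\ell_j}\Big\}\Big\},$$
and otherwise put $\phi_j(i)=0$. By the sparsity fact, for each $i$ and each range $[\ell,2\ell]$, at most $C_2$ links $j$ with length in that range have $\phi_j(i)>0$.

Color the links in order with positive integers. For link $i$, define
$$y_i=1+\frac{14C_2}{\beta}\log\frac{x_i}{\min_{j\in S}x_j},\qquad \Phi_i(c)=c-\sum_{j:\ \mathrm{color}(j)\le c}\phi_j(i).$$
Give $i$ the least color $c$ with $\Phi_i(c)\ge y_i$. We have $\Phi_i(0)=0$, and the increments of $\Phi_i$ are at most 1. Hence
$$y_i\le\Phi_i(c)<y_i+1. \tag{9}$$
In particular $c\le y_i+1+C_2(g+1)=O(1+g+k)$.

Suppose that $i$ precedes $i'$ and both receive color $c$. The increment of $\Phi_{i'}$ at $c$ is positive, so $\phi_i(i')<1$. Thus $d:=d_{ii'}>A\ell_i$, which is the first condition in (8).

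Put $\delta=\log(d/\ell_{i'})\ge1$. By (9),
$$|y_i-y_{i'}|\le1+\sum_j|\phi_j(i)-\phi_j(i')| .$$
We split the sum by the length of $j$.

- Links shorter than $\ell_{i'}$ contribute nothing.
- Links with $\ell_{i'}\le\ell_j<d$ contribute at most $2C_2\lceil\delta\rceil\le4C_2\delta$.
- A link with $2^md\le\ell_j<2^{m+1}d$, $m\ge0$, precedes both $i$ and $i'$, so it contributes at most $d/(A\ell_j)\le2^{-m-1}$. At most $2C_2$ links contribute for each $m$, giving a total of at most $2C_2$.

So $|y_i-y_{i'}|\le7C_2\delta$, which is the second condition in (8). ∎

### B. Ordering the blocks

Let $g(E)\le g$ and $\log\rho\le k$, with $1\le g\le k$. Put $U=2^g$, so that all lengths lie in $[R/U,R]$, where $R$ is the largest. Put $V=U^{C_3}$ for a large constant $C_3\ge2$.

Tile the plane with square cells of side $VR$, indexed by $z\in\mathbb Z^2$. The *block* $(z,w)$ consists of the links whose sender is in cell $z$ and whose power is in $[U^w,U^{w+1})$, for $w\in\mathbb Z$. If two links have cells with $\|z-z'\|_\infty=q$, the distance from the sender of one to the receiver of the other is at most $2(q+1)VR$. For $q\ge2$ it is at least $qVR/4$.

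Define $F(0)=1$ and, for real $x\ge1$,
$$F(x)=\frac{(2x)^{2\beta}}{(1+\beta\ln x)^2}.$$
Order the blocks by
$$(z,w)\prec(z',w')\iff w<w'\ \text{ and }\ F(\|z-z'\|_\infty)\le U^{w'-w}.$$
The function $F$ is non-decreasing, because $y/(1+\ln y)$ is non-decreasing for $y\ge1$. For $1\le x\le x'$,
$$F(x+x')\le F(2x')\le F(1)F(x')\le F(x)F(x').$$
The outer inequality also holds for $x=0$. By the triangle inequality, $\prec$ is transitive, and so it is a strict partial order.

Our graph $G^*$ joins two links in each of these cases:

1. Their cell indices differ modulo 2.
2. Their blocks are distinct and comparable under $\prec$.
3. They lie in the same block and are adjacent in $G_0$.

**Lemma 6.** *If $C_3$ is large enough, $G^*$ is safe.*

*Proof.* Take a link $i$ of an independent set, in block $(z,w)$. By Lemma 5, its own block contributes at most $1/(2\Gamma)$ to its relative interference.

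Distinct blocks in one cell are comparable, so the set meets at most one block per cell. Any other block $(z',w')$ that it meets has $q=\|z-z'\|_\infty\ge2$ and $U^{w'-w}\le F(q)$. The set has $O(U^2V^2)$ links in that block, since their senders are at least $R/U$ apart. Each contributes at most $UF(q)(4/(qV))^\kappa$.

There are $8q$ cells at distance $q$, so the other blocks contribute
$$O\Big(U^3V^{2-\kappa}\sum_{q\ge2}\frac1{q(1+\beta\ln q)^2}\Big)=O(U^3V^{2-\kappa}).$$
Since $U\ge2$, this is at most $1/(2\Gamma)$ for a large constant $C_3$. Now apply (1). ∎

**Lemma 7.** *If $S$ is feasible, every chain of blocks that all meet $S$ has $O((k/g)^\nu)$ members.*

*Proof.* The *span* $H$ of such a chain is its last index $w$ minus its first, and is 0 for an empty chain. The chain has at most $H+1$ members, and $H\le k/g+1$. We first show that a chain of large span contains one large jump in $w$.

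Let $H$ exceed a large constant, and let $q$ be the distance between the first and last cell indices. Take links $i,j\in S$ from the first and last blocks. Then
$$\Gamma\ge r_j(i)\ge U^{H-1}\big(2UV(q+1)\big)^{-\kappa},$$
so $q\ge U^{H/\kappa-C_4}$ for a constant $C_4\ge0$. The chain has at most $H$ steps, so one of them moves the cell index by at least $x=U^{H/\kappa-C_4}/H\ge1$. In that step, $w$ increases by at least
$$\log_UF(x)\ge(\kappa-2)\log_Ux-2\log_U(1+\beta H\ln U)\ge\Big(1-\frac2\kappa\Big)H-O(\log H).$$
The implied constant is independent of $U\ge2$.

Cutting at this step leaves two chains of total span at most $2H/\kappa+O(\log H)$. Hence, for a constant $C_5$, every chain splits into two chains of total span at most $2H/\kappa+2C_5\sqrt H$. For bounded $H$, we may take one of the two to be empty.

Apply this split repeatedly to all pieces. Let $h_m$ be the average span of the $2^m$ pieces after $m$ rounds. Then $h_0=H$ and, by concavity,
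$$h_{m+1}\le h_m/\kappa+C_5\sqrt{h_m}.$$
Since $\kappa>2$, there is a constant $h^*\ge1$ such that the right side is at most $h_m/2$ whenever $h_m>h^*$. Let $m^*$ be the first round with $h_{m^*}\le h^*$. The original chain has at most $2^{m^*}(1+h^*)$ members, which settles the case $m^*=0$.

Otherwise $h_m>2^{m^*-1-m}$ for all $m<m^*$. The product below is therefore bounded by a constant:
$$1<h_{m^*-1}\le H\kappa^{1-m^*}\prod_{m<m^*-1}\Big(1+\frac{\kappa C_5}{\sqrt{h_m}}\Big)=O(H\kappa^{-m^*}).$$
Thus $2^{m^*}=(\kappa^{m^*})^\nu=O(H^\nu)$. ∎

**Theorem 3.** *Let $1\le g\le k$. For every planar network with $g(E)\le g$ and $\log\rho\le k$, the graph $G^*$ is safe, and every feasible set splits into $O(g^{1-\nu}k^\nu)$ of its independent sets.*

*Proof.* Safety is Lemma 6. Color each link of a feasible set $S$ with a triple. The first entry is its cell index modulo 2. The second is the size of the longest chain of blocks meeting $S$ that ends at its block, as in Mirsky's theorem [7]. The third is its color from Lemma 5, applied to the part of $S$ in its block.

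Links with equal triples are non-adjacent. By Lemma 7, the second entry takes $O((k/g)^\nu)$ values. The third takes $O(g)$ values, because a block has power diversity at most $g$. ∎

**Corollary 2.** *For planar links whose lengths differ by a factor of at most 2, MWISL with arbitrary fixed powers has a polynomial-time $O((1+\log\rho)^\nu)$-approximation.*

*Proof.* Take $g=1$ and turn each block into a clique. The graph remains safe. Any two links of one block now cause $\Omega(1)$ relative interference on each other, so a feasible set has $O(1)$ links per block. The coloring bound of Theorem 3 therefore still holds.

Order the links first by a fixed order on the four parity classes, then by $\prec$, and then linearly within each block. The new graph is the comparability graph of this order, so it is perfect. A maximum weight independent set of a perfect graph can be found in polynomial time [8]. ∎

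## VI. Related Works

For multihop throughput with arbitrary given powers, Chafekar et al. [9] obtain a bicriteria approximation proportional to the product of the two diversities. Even, Matsri and Medina [10] group links by received power and obtain the sum of the diversities, times the logarithm of the network size. Halldórsson and Mitra [11] obtain a constant factor for MWISL with linear power. These algorithms use linear programs. Our lower bounds do not restrict methods that work directly with interference sums.

The closest work is that of Halldórsson and Tonoyan [3]–[5]. Our loss is the fractional version of their measure of tightness, and we use three of their ideas.

- A crowd of mutually compatible links can force a conflict edge. This drives their uniform-power bound [5, Section 6.3], which concerns pairwise, scale-free rules that are monotone in distance. Lemmas 2 and 4 make no such assumption about the graph.
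- Trees of nested links appear in [4] as hard instances for particular algorithms.
- Powers proportional to $\ell^{\,c}$ with $2<c<\kappa$ make interference local [4]. Our quantity $x_i$ measures the deviation of a given power from the assignment in the middle of that range.

Ordering points so that antichains become graphs of slowly varying functions is a known device in geometric measure theory [12]. To our knowledge, the Cantor construction, the exponent $\log_\kappa2$, and the matching chain bound are new.

## VII. Conclusion

For planar networks with link diversity at most $g$ and power diversity at most $k$, where $1\le g\le k$, the best safe conflict graph has worst-case loss $\Theta(g^{1-\nu}k^\nu)$ with $\nu=\log_\kappa2$. So the constant ratio sought in [1] cannot come from a safe graph, even for equal-length links. Nor can it come from the two-factor analysis of an $\alpha$-distance graph with constant $\alpha$.

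We leave two questions unresolved. For $k<g$, Theorem 3 gives an upper bound of $O(g)$, but we do not determine the exact order. Also, Theorem 2 treats refinement only for distance graphs, and we do not know whether an arbitrary graph followed by refinement can achieve a smaller exponent.

## Appendix: Proof of Lemma 2

Write $P(S)$ for the total power of $S$. Call $S\subseteq H_n$ *tame* if, for each $y\in S$, the links of $S$ deeper than $y$ have total power at most $p_y$.

Let $y$ be a link of depth $a$ in a tame set. By (2), the other links of depth $e\le a$ contribute at most $C_0A^{-\kappa}(2/B^\kappa)^{a-e}$ to its relative interference. The deeper links together contribute at most $(2/A)^\kappa$. By (3), tame sets have load at most $1/(2\Gamma)$.

Choose an integer $J\ge2$ with $2^J\ge2C_1B^{2\kappa}$, and put $K=J+1+\log N$. For a square $v$ whose link has power $p_v$, define
$$\zeta_v(Z)=\sum_{u\ge0}(2/N)^u|Z\cap L_u(v)|,\qquad e_v(S)=\max\{0,\log(P(S)/p_v)\}.$$
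The lemma follows from the next claim, applied at the root with $Z=\emptyset$.

**Claim.** *If the subtree of $v$ has $m$ levels and $\zeta_v(Z)<1$, then it contains a nonempty tame set $S$, disjoint from $Z$, with*
$$K\chi_f(S)-e_v(S)\ge m/2 .$$

*Proof.* We use induction on $m$. Let $u$ be the largest index for which $W=L_u(v)\setminus Z$ has $\chi_f(W)\ge u+1$. The index $u=0$ qualifies, because $\zeta_v(Z)<1$ keeps the link of $v$ out of $Z$. Put $a=J(u+1)$. Then
$$P(W)\le N^up_v,\qquad K\chi_f(W)-1-u\log N\ge a. \tag{10}$$
If $m\le a$, take $S=W$. This includes the base case.

Suppose that $m>a$. For $y\in W$ and $w\ge a$, consider the non-neighbors of $y$ in $L_w(v)\setminus Z$. By the maximality of $u$, their fractional chromatic number is below $w+1\le2^w$. By weak safety and (4), their independent subsets have size at most $C_12^wB^{\kappa u}$. So there are at most $C_14^wB^{\kappa u}$ of them.

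Let $Z'$ be $Z$ together with all these non-neighbors, over all $y\in W$ and $w\ge a$. Since $|W|\le N^u\le B^{\kappa u}$ and $N\ge16$,
$$\zeta_v(Z')<1+C_1B^{2\kappa u}\sum_{w\ge a}(8/N)^w\le1+2C_1B^{2\kappa u}2^{-a}\le2 .$$
The average of $\zeta_{v'}(Z')$ over the squares $v'$ lying $a$ levels below $v$ is at most $2^{-a}\zeta_v(Z')<1$. By induction, the subtree of some such $v'$ contains a nonempty tame set $S'$ that avoids $Z'$ and satisfies
$$K\chi_f(S')-e_{v'}(S')\ge(m-a)/2 .$$
Every link of $S'$ is adjacent to every link of $W$. There are two cases.

*Case 1: $P(S')\le2^{-u}p_v$.* Then $S=W\cup S'$ is tame and $e_v(S)\le1+u\log N$. By (10),
$$K\chi_f(S)-e_v(S)\ge K\chi_f(S')+a\ge m/2 .$$

*Case 2: $P(S')>2^{-u}p_v$.* Since $p_v=2^ap_{v'}$, we have $e_{v'}(S')>a-u\ge a/2$. Therefore
$$e_v(S')=\max\{0,e_{v'}(S')-a\}\le e_{v'}(S')-a/2,$$
and $S=S'$ satisfies the claim. ∎
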